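# A Short Primal Proof of Doubly Robust Inference for Generalized Entropy Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Kwon, Kim and Qiu (2025). It states that, for data missing at random, the generalized entropy calibration (GEC) estimator is asymptotically linear and normal, with one formula for its influence function whether the outcome model or the response model is correct. We compare the GEC weights directly with explicit regression weights. One convexity inequality shows that the two weight vectors are at Euclidean distance $o_p(1)$, and an algebraic identity then leads to the expansion. The proof uses no dual problem, no consistency or rate result for the Lagrange multiplier, and no derivatives of the weights. We also make explicit three regularity requirements that are tacit in the original statement, and show that none can be deleted.

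## 1 Introduction

When an outcome is recorded for only part of a sample, the respondent mean is usually biased. The bias can be removed through a response propensity (RP) model or an outcome regression (OR) model. Augmented inverse probability weighting (Robins et al., 1994) uses both and is consistent when one of them holds. Its variance formula, however, generally depends on which one holds.

Calibration chooses respondent weights that reproduce full-sample totals (Deville and Särndal, 1992; Hainmueller, 2012). Chan (2012) studied empirical likelihood weights with additional constraints built from the RP model, and Kwon et al. (2024) introduced a debiasing constraint for general entropies. Kwon, Kim and Qiu (2025), hereafter KKQ, added an orthogonality constraint. Their Theorem 1 shows that a single influence function is then valid under either model, for any $\sqrt N$-consistent estimator of the RP parameter.

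KKQ reach this result through the dual problem. They first establish that the weights exist and that the Lagrange multiplier is $\sqrt N$-consistent (their Lemma 2). They then expand the implicitly defined weights in the multiplier and the RP parameter. Later work on related estimators also proceeds through the multiplier (Lee and Kim, 2026; Leedy and Kim, 2026), and we know of no other proof of the theorem. We have not seen the supplement of KKQ, so our comparison is with the argument laid out in their Sections 3 and 4.

In this paper, we work with the weights themselves. Solving one linear system gives weights that satisfy the constraints exactly and the optimality condition approximately. Convexity forces the GEC weights to exist and to lie close to them, so the theorem need only be checked for an explicit linear estimator.

The ingredients have precedents. The equivalence of calibration and regression estimators is due to Deville and Särndal (1992). Trapping a convex minimizer near an explicit approximation is the method of Hjort and Pollard (1993); see Kuchibhotla (2018) for deterministic versions. Our last step is the substitution argument of Randles (1982), and the two cancellations it uses were identified by KKQ. Our contribution is to apply the convexity argument to the whole weight vector in the unnormalized Euclidean norm. This norm controls both each individual weight and the estimator, so existence and linearization follow together.

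Section 2 introduces the estimator and the regression weights. Section 3 states the conditions and results, and Section 4 concludes. Complete proofs are in the appended supplementary material (SM), where the theorem occupies Sections S1–S3.

## 2 Generalized entropy calibration

Let $(x_i,y_i,\delta_i)$, $i=1,\dots,N$, be independent copies of $(X,Y,\delta)$, where $y_i$ is observed only if $\delta_i=1$. Assume missingness at random (MAR), $\delta\perp Y\mid X$, and put $\pi_0(X)=\mathbb P(\delta=1\mid X)$. The parameter of interest is $\theta=\mathbb E(Y)$.

We write $|\cdot|$ for the Euclidean or Frobenius norm in a fixed dimension. For an array $u=(u_1,\dots,u_N)$ of scalars or vectors, let
$$
\mathbb P_Nu=\frac1N\sum_{i=1}^Nu_i,\qquad \|u\|=\Big(\sum_{i=1}^N|u_i|^2\Big)^{1/2}.
$$

Let $b=b(X)$ be a vector of basis functions and $\pi(x,\phi)$ a working RP model, with an estimator $\hat\phi$ converging to $\phi^*$. The OR model is *correct* if $\mathbb E(Y\mid X)=b^\top\beta_0$ for some $\beta_0$. The RP model is *correct* if $\pi(X,\phi^*)=\pi_0(X)$.

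Fix an entropy $G:\mathcal V\to\mathbb R$ with derivative $g$, and a positive function $q=q(X)$. With $h(\phi)=g\{1/\pi(X,\phi)\}$ and $\dot h=\partial h/\partial\phi$, the calibration variables are
$$
z(\phi)=\big(b^\top,\ \dot h(\phi)^\top/q,\ h(\phi)/q\big)^\top .
$$
Write $\hat z=z(\hat\phi)$, $z^*=z(\phi^*)$ and $\Delta=\hat z-z^*$. The GEC weights $\hat\omega=(\hat\omega_i:\delta_i=1)$ minimize $\Phi(\omega)=\sum_i\delta_iG(\omega_i)/q_i$ over $\omega_i\in\mathcal V$, subject to
$$
\mathbb P_N\{(\delta\omega-1)\hat z\}=0. \tag{2.1}
$$
The three blocks of (2.1) are the balancing, orthogonality and debiasing constraints. The estimator is $\hat\theta_{\rm GEC}=\mathbb P_N(\delta\hat\omega y)$.

### 2.1 Population quantities

The population multiplier $\lambda^*$ and weight $\omega^*=\omega^*(X)\in\mathcal V$ are defined by
$$
g(\omega^*)=q\,z^{*\top}\lambda^*,\qquad \mathbb E\{(\delta\omega^*-1)z^*\}=0. \tag{2.2}
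$$
Put
$$
a=q/g'(\omega^*),\quad \Gamma=\mathbb E(\delta a z^*z^{*\top}),\quad \gamma^*=\Gamma^{-1}\mathbb E(\delta az^*Y),\quad r=Y-z^{*\top}\gamma^*.
$$
By MAR, $\delta$ may be replaced by $\pi_0(X)$ in these expectations, so $\gamma^*$ is the coefficient of KKQ. Its normal equations are
$$
\mathbb E(\delta a r z^*)=0. \tag{2.3}
$$
The uncentered influence function is
$$
\eta=\delta\omega^*Y+(1-\delta\omega^*)z^{*\top}\gamma^*=Y+(\delta\omega^*-1)r. \tag{2.4}
$$

### 2.2 Regression weights

Replacing each $G(\omega_i)$ by its quadratic Taylor polynomial at $\omega_i^*$ suggests the weights
$$
w_i=\omega_i^*+a_i\big(\Delta_i^\top\lambda^*+\hat z_i^\top t\big). \tag{2.5}
$$
They satisfy (2.1) when $t$ solves the linear system
$$
\mathbb P_N(\delta a\hat z\hat z^\top)\,t=\mathbb P_N\{(1-\delta\omega^*-\delta a\Delta^\top\lambda^*)\hat z\}. \tag{2.6}
$$
These weights involve unknown quantities and serve only as a device in the proof.

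For any weights $\omega$ we have $\delta\omega y-\eta=\delta(\omega-\omega^*)r+(\delta\omega-1)z^{*\top}\gamma^*$. If $\omega$ satisfies (2.1), substituting $z^*=\hat z-\Delta$ gives the exact identity
$$
\mathbb P_N(\delta\omega y)-\mathbb P_N\eta=\mathbb P_N\{\delta(\omega-\omega^*)r\}+\mathbb P_N\{(1-\delta\omega)\Delta^\top\gamma^*\}. \tag{2.7}
$$

## 3 Statistical properties

We work under the following conditions, in which $c_0\in(0,1/2)$ and $\epsilon>0$ are constants.

**Condition 1.** $G$ is twice continuously differentiable on an open interval $\mathcal V\subset(0,\infty)$, and $g'>0$.

**Condition 2.** Almost surely, $c_0\le\pi_0(X)\le1-c_0$, $1/\pi_0(X)\in\mathcal V$ and $c_0\le q\le c_0^{-1}$.

**Condition 3.** (i) $\pi(x,\phi)$ is twice continuously differentiable in $\phi$. The suprema $L$ of $|\partial_\phi\pi(X,\phi)|$ and $H$ of $|\partial_\phi^2\pi(X,\phi)|$ over $|\phi-\phi^*|\le\epsilon$ satisfy $\mathbb E(L^4+H^2)<\infty$. (ii) $\pi(X,\phi^*)$ and $1/\omega^*$ lie in $[c_0,1-c_0]$. (iii) $\hat\phi-\phi^*=O_p(N^{-1/2})$.

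**Condition 4.** The solution $\lambda^*$ of (2.2) exists and is unique.

**Condition 5.** $\mathbb E|b|^2<\infty$, and $\mathbb E(z^*z^{*\top})$ is positive definite.

**Condition 6.** (i) $\mathbb E(Y^2)<\infty$. (ii) $1/\pi(X,\phi^*)$ and $\omega^*$ lie in a compact interval $K\subset\mathcal V$. (iii) $g'$ is locally Lipschitz.

Conditions 1–5 are those of KKQ, except that their moments of orders $4+\tilde c$ and $2+\tilde c$ are lowered to $4$ and $2$. The covariates may be unbounded. The estimator $\hat\phi$ may depend on the outcomes and need not be asymptotically linear.

Condition 6 records what KKQ use without listing it. Part (i) is equivalent to finiteness of their asymptotic variance. Part (ii) keeps the arguments of $g$ inside its domain, and follows from Condition 3(ii) whenever $\mathcal V\supset(1,\infty)$. Part (iii) takes the place of the third derivative of $G$, which enters when they differentiate $z(\phi)$. Parts (ii) and (iii) are automatic for every entropy in their Table 1.

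The first result compares the two sets of weights. It does not require either model to be correct.

**Lemma 1.** *Under Conditions 1–6, $t=O_p(N^{-1/2})$ and $\|w-\omega^*\|=O_p(1)$. With probability tending to one, $\hat\omega$ exists and is unique, and*
$$
\|\delta(\hat\omega-w)\|=o_p(1).
$$

Combining Lemma 1 with (2.7) gives the theorem of KKQ.

**Theorem 1.** *Under Conditions 1–6, suppose that the RP model or the OR model is correct. Then*
$$
\hat\theta_{\rm GEC}=\frac1N\sum_{i=1}^N\delta_i\omega_i^*y_i+\frac1N\sum_{i=1}^N(1-\delta_i\omega_i^*)z_i^{*\top}\gamma^*+o_p(N^{-1/2}),
$$
*and $\sqrt N(\hat\theta_{\rm GEC}-\theta)\xrightarrow{d}N(0,V_{\rm GEC})$, where $V_{\rm GEC}=\operatorname{Var}(\eta)$.*

**Remark 1.** In their main text, KKQ describe $\lambda^*$ as the limit, at rate $N^{-1/2}$, of the multiplier $\hat\lambda$ in $g(\hat\omega_i)=q_i\hat z_i^\top\hat\lambda$. Any such limit satisfies (2.2). Indeed, (S.1) and (S.3) then give $\max_i\delta_i|\hat\omega_i-\omega_i^*|=o_p(1)$, so (2.1) passes to the limit. Conversely, their Lemma 2 is a by-product of our proof, as noted at the end of Section S2.

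The last result explains why Condition 6 has to be stated. It is not used in the proof of Theorem 1.

**Proposition 1.** *No part of Condition 6 can be deleted while keeping only the other assumptions.*

*(a) If (i) fails, $V_{\rm GEC}$ is infinite or undefined.*

*(b) Without (ii), the constraints (2.1) can be undefined with probability tending to one.*

*(c) Without (iii), the conclusion of Theorem 1 can fail under a correct RP model.*

## 4 Conclusion

We have proved doubly robust inference for GEC by comparing two weight vectors. The nonlinear optimization is handled by the single inequality (S.6), and the working models enter only in checking that two population quantities vanish. The argument concerns a fixed number of constraints. Since (S.6) does not depend on that number, it may also be useful for high-dimensional calibration, which we have not treated.

# Supplementary material

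## S1 Preliminaries

Throughout, $C$ denotes a constant. We use the Cauchy–Schwarz inequality in the form $|\mathbb P_N(uv)|\le\|u\|\|v\|/N$. For i.i.d. square-integrable $U_i$,
$$
\|U\|=O_p(N^{1/2}),\qquad \max_i|U_i|=o_p(N^{1/2}). \tag{S.1}
$$
The second statement holds because $N\,\mathbb P(|U_1|>c\sqrt N)\to0$ for every $c>0$.

In particular, $\max_i|\pi(x_i,\hat\phi)-\pi(x_i,\phi^*)|\le|\hat\phi-\phi^*|\max_iL_i=o_p(1)$ on the event $|\hat\phi-\phi^*|\le\epsilon$. In the definition of $h$ we may therefore replace $u\mapsto g(1/u)$ by its product $\psi$ with a smooth cutoff that equals one near $\{u:1/u\in K\}$ and has compact support in $\{u:1/u\in\mathcal V\}$. This leaves $z^*$ unchanged and, with probability tending to one, every $\hat z_i$.

Now $h=\psi(\pi)$ and $\dot h=\psi'(\pi)\partial_\phi\pi$, with $\psi$ and $\psi'$ bounded and Lipschitz on $\mathbb R$. Hence $z^*$ and $r$ are square integrable. Moreover, for $\phi_1,\phi_2$ within $\epsilon$ of $\phi^*$,
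$$
|z(\phi_1)-z(\phi_2)|\le B|\phi_1-\phi_2|,\qquad B=C(L+L^2+H),\quad \mathbb E(B^2)<\infty. \tag{S.2}
$$
By (S.1) and Condition 3(iii),
$$
\|\Delta\|=O_p(1),\qquad \max_i|\Delta_i|=o_p(1). \tag{S.3}
$$
Finally, $a$ is bounded above and away from zero, so $\Gamma$ is positive definite by Conditions 2 and 5.

## S2 Proof of Lemma 1

*Step 1: the regression weights are near $\omega^*$.* By (S.3) and Cauchy–Schwarz, the matrix in (2.6) converges in probability to $\Gamma$, and the right side equals $\mathbb P_N\{(1-\delta\omega^*)z^*\}+O_p(N^{-1/2})$. The terms of this average have finite variance and, by (2.2), mean zero. Thus $t$ is well defined with probability tending to one, and $t=O_p(N^{-1/2})$. From (2.5), (S.1) and (S.3),
$$
\|w-\omega^*\|=O_p(1),\qquad \max_i|w_i-\omega_i^*|=o_p(1). \tag{S.4}
$$

*Step 2: they are nearly stationary.* Fix $\rho>0$ such that the closed $2\rho$-neighborhood $K'$ of $K$ lies in $\mathcal V$. We work on the event $\max_i|w_i-\omega_i^*|\le\rho$, whose probability tends to one. By (2.2) and (2.5),
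$$
g(\omega_i^*)+g'(\omega_i^*)(w_i-\omega_i^*)=q_i\hat z_i^\top(\lambda^*+t).
$$
Since $g'$ is Lipschitz on $K'$, the left side is within $C(w_i-\omega_i^*)^2$ of $g(w_i)$. Therefore, by (S.4),
$$
R:=\big\|g(w)/q-\hat z^\top(\lambda^*+t)\big\|\le C\max_i|w_i-\omega_i^*|\;\|w-\omega^*\|=o_p(1). \tag{S.5}
$$

*Step 3: convexity.* Put $\kappa=c_0\min_{K'}g'>0$. Consider the compact set of respondent weights $\omega$ that satisfy (2.1) and have $s:=\|\delta(\omega-w)\|\le\rho$. This set contains $w$. Each of its members has coordinates in $K'$ and satisfies $\sum_i\delta_i(\omega_i-w_i)\hat z_i=0$. Taylor's theorem and Cauchy–Schwarz thus give
$$
\Phi(\omega)-\Phi(w)\ \ge\ \sum_i\delta_i\Big\{\frac{g(w_i)}{q_i}-\hat z_i^\top(\lambda^*+t)\Big\}(\omega_i-w_i)+\frac\kappa2s^2\ \ge\ -Rs+\frac\kappa2s^2. \tag{S.6}
$$
A minimizer of $\Phi$ over this set therefore has $s\le2R/\kappa$, which is less than $\rho$ with probability tending to one. It is then a local minimizer subject to (2.1), and by strict convexity the unique global minimizer $\hat\omega$. Hence $\|\delta(\hat\omega-w)\|\le2R/\kappa=o_p(1)$. ∎

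Although it is not needed below, Lemma 1 and (S.5) give $\|\delta\hat z^\top(\hat\lambda-\lambda^*-t)\|=o_p(1)$ for the multiplier $\hat\lambda$. As $\Gamma$ is positive definite, $\hat\lambda=\lambda^*+t+o_p(N^{-1/2})$.

## S3 Proof of Theorem 1

*Step 1: reduction to one term.* By Lemma 1 and Cauchy–Schwarz, $\hat\theta_{\rm GEC}=\mathbb P_N(\delta wy)+o_p(N^{-1/2})$. Define the square-integrable vector
$$
\xi=\delta ar\lambda^*+(1-\delta\omega^*)\gamma^*.
$$
Inserting (2.5) into (2.7) gives
$$
\mathbb P_N(\delta wy)-\mathbb P_N\eta=t^\top\mathbb P_N(\delta ar\hat z)-\mathbb P_N\{\delta(w-\omega^*)\Delta^\top\gamma^*\}+\mathbb P_N(\xi^\top\Delta).
$$
By (2.3), the law of large numbers and (S.3), $\mathbb P_N(\delta ar\hat z)=o_p(1)$, so the first term is $o_p(N^{-1/2})$. The second is $O_p(N^{-1})$ by (S.3) and (S.4). Only the third remains.

*Step 2: the two models.* Let $\mu(\phi)=\mathbb E\{\xi^\top z(\phi)\}$. We claim that $\nabla\mu(\phi^*)=0$.

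- If the OR model is correct, MAR gives $\gamma^*=(\beta_0^\top,0^\top)^\top$ and $\mathbb E(r\mid X,\delta)=0$. Then $\mu(\phi)=\mathbb E\{(1-\delta\omega^*)b^\top\beta_0\}$ is constant.
- If the RP model is correct, (2.2) is solved by $\lambda^*=(0^\top,1)^\top$ and $\omega^*=1/\pi_0(X)$, so $\mathbb E(1-\delta\omega^*\mid X,Y)=0$. Then $\mu(\phi)=\mathbb E\{\delta ar\,h(\phi)/q\}$. By (S.2) and dominated convergence, $\nabla\mu(\phi^*)=\mathbb E\{\delta ar\,\dot h(\phi^*)/q\}$. This is the middle block of (2.3), so it vanishes.

In both cases $\mathbb E\{(\delta\omega^*-1)r\}=0$ as well, so $\mathbb E(\eta)=\theta$ by (2.4).

*Step 3: substituting $\hat\phi$.* For $v$ in a bounded set and $N$ large, let
$$
S_N(v)=\mathbb P_N\big[\sqrt N\,\xi^\top\{z(\phi^*+v/\sqrt N)-z^*\}\big].
$$
For fixed $v$, Step 2 gives $\mathbb ES_N(v)\to0$. The i.i.d. terms being averaged are bounded by $|v|W_i$, where $W=|\xi|B$ is integrable. Splitting them according to whether $W_i\le N^{1/4}$ gives
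$$
\mathbb E|S_N(v)-\mathbb ES_N(v)|\le|v|N^{-1/4}+2|v|\,\mathbb E\{W\mathbf 1(W>N^{1/4})\}\to0.
$$
Thus $S_N(v)=o_p(1)$. Since $S_N$ has Lipschitz constant $\mathbb P_NW=O_p(1)$, passing to a finite net makes this uniform on bounded sets. By Condition 3(iii),
$$
\sqrt N\,\mathbb P_N(\xi^\top\Delta)=S_N\{\sqrt N(\hat\phi-\phi^*)\}=o_p(1).
$$
Hence $\hat\theta_{\rm GEC}=\mathbb P_N\eta+o_p(N^{-1/2})$. As $\eta$ has mean $\theta$ and finite variance, the central limit theorem completes the proof. ∎

## S4 Proof of Proposition 1

(a) If $\eta$ is defined and square integrable, so is $\delta\omega^*r=\eta-z^{*\top}\gamma^*$. By MAR and the lower bounds on $\pi_0$ and $\omega^*$, so are $r$ and $Y$.

For (b) and (c), let $X$ be uniform on $(2,3)$ and $b=q=1$. Take $\pi(x,\phi)=1/\{(1+\phi)x\}$ for $|\phi|<1/4$, with $\phi^*=0$ and $\pi_0(x)=1/x$. Then $z^*=(1,Xg'(X),g(X))^\top$, and (2.2) holds with $\lambda^*=(0,0,1)^\top$ and $\omega^*=X$. The weight $\omega$ of any other solution satisfies $\mathbb E[\delta(\omega-\omega^*)\{g(\omega)-g(\omega^*)\}]=0$ and so equals $\omega^*$. Condition 4 therefore follows from Condition 5.

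(b) Take $G(\omega)=e^\omega$ on $\mathcal V=(2,4)$, $\hat\phi=-N^{-1/2}/5$, and an independent standard normal $Y$. Since $\min_ix_i=2+O_p(N^{-1})$, some $1/\pi(x_i,\hat\phi)$ lies outside $\mathcal V$ with probability tending to one.

(c) We use Kronecker's theorem (Hardy and Wright, 1979, Chapter XXIII): if $x_1,\dots,x_N$ are linearly independent over $\mathbb Q$, the ray $\{\tau(x_1,\dots,x_N):\tau\ge0\}$ is dense in the torus $(\mathbb R/2\pi\mathbb Z)^N$. The hypothesis holds almost surely for our sample.

Put $N_k=(k!)^3$. By compactness of the torus, there is a constant $T_k\ge1$ such that, for $N=N_k$, the following event $A_k$ has probability at least $1-1/k$: the segment $0\le\tau\le T_k$ passes within $1/k$ of every point of the torus in the maximum metric. Set $M_0=1$ and $M_k=5N_kT_kM_{k-1}$. On $\mathcal V=(1,4)$, take $G$ with the continuous, positive second derivative
$$
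g'(\omega)=2+\sum_{j\ge1}\frac{\cos(M_j\omega)}{j!}.
$$
Over an increment of $\omega$ of size $O\{1/(N_kM_{k-1})\}$, the terms $j<k$ change by $O(1/N_k)$ in total, and the terms $j>k$ by $O\{1/(k+1)!\}$. Both are $o(1/k!)$.

In particular, between an adjacent maximum and minimum of $\cos(M_k\omega)$, which are $O(1/M_k)$ apart, $g'$ changes by $\{2+o(1)\}/k!$. So $g'$ is not Lipschitz on $[2,3]$. A linear relation among $1$, $xg'(x)$ and $g(x)$ would have to involve $xg'(x)$, and would make $g'$ continuously differentiable on $[2,3]$. Thus Condition 5 holds.

For $N=N_k$, on $A_k$, let $\hat\phi=\tau/M_k$, where $\tau$ is the smallest number in $[0,T_k]$ such that
$$
|\cos(M_kx_i+\tau x_i)-(1-2\delta_i)|\le1/k\quad\text{for all }i.
$$
In all other cases let $\hat\phi=0$. Then $0\le\hat\phi\le1/(5N_kM_{k-1})$ for $N=N_k$, so Condition 3(iii) holds. On $A_k$, uniformly in $i$,
$$
D_i:=g'\{(1+\hat\phi)x_i\}-g'(x_i)=\frac{1-2\delta_i-\cos(M_kx_i)+o(1)}{k!}.
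$$

Let $Y=Xg'(X)+\zeta$, with $\zeta$ standard normal and independent of $(X,\delta)$. Then $\gamma^*=(0,1,0)^\top$ and $r=\zeta$, and every assumption except Condition 6(iii) holds. We may suppose that $\hat\omega$ exists with probability tending to one, since otherwise the theorem already fails. By (2.7),
$$
\hat\theta_{\rm GEC}-\mathbb P_N\eta=\mathbb P_N\{\delta(\hat\omega-\omega^*)\zeta\}+\mathbb P_N\{(1-\delta\hat\omega)xD\}.
$$
The first term is $O_p(N^{-1/2})$, because the weights are bounded and independent of the $\zeta_i$. In the second, each respondent has $(1-\hat\omega_i)\{-1-\cos(M_kx_i)\}\ge0$. On $A_k$, therefore,
$$
k!\,\mathbb P_N\{(1-\delta\hat\omega)xD\}\ \ge\ \mathbb P_N\big[(1-\delta)x\{1-\cos(M_kx)\}\big]-o(1).
$$
By Chebyshev's inequality and the Riemann–Lebesgue lemma, the right side converges in probability to $\mathbb E(X-1)=3/2$. Since $k!=N_k^{1/3}$ and $\mathbb P_N\eta-\theta=O_p(N^{-1/2})$, it follows that $\sqrt N(\hat\theta_{\rm GEC}-\theta)\to\infty$ in probability along $N=N_k$. ∎
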